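\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage}
\numberwithin{equation}{section}
\def\Rset{\mathbb{R}}
\def\Zset{\mathbb{Z}}
\def\rme{\mathrm{e}}
\def\rmd{\mathrm{d}}
\def\esp{\mathbb{E}}
\def\cov{\mathrm{cov}}
\def\var{\mathrm{var}}
\def\ind{\mathrm{ind}}
\def\convprob{\stackrel{P}\longrightarrow}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{A Sharp Ceiling on Long-Horizon Return Predictability\\ from Realized Volatility or Any Other Predictor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A regression of future $H$-period returns on the past $H$-period sum of a predictor, such as realized variance, is usually thought to keep its explanatory power as $H\to\infty$ only if returns have long memory. We determine exactly how much predictability a given amount of memory permits. If returns have memory parameter $d$, then for every stationary predictor the lower limit of the correlation is at most an explicit constant $\rho^*(d)$, and this constant is sharp. For short-memory returns it is not zero: $\rho^*(0)\approx0.4603$. Every smaller positive value is the limiting correlation between returns and their own realized variance in a pure-jump price model with uncorrelated returns. The ceiling also holds for sample correlations, uniformly over all predictor sequences, including nonstationary ones and ones chosen after seeing the returns.
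\end{abstract}

\section{Introduction}
Past market variance is among the strongest known predictors of long-run returns. Bandi and Perron (2008) regressed the return over the next $H$ months on the realized variance of the last $H$ months, and found a weak relation at short horizons and a strong one at horizons of several years. Bandi, Perron, Tamoni, and Tebaldi (2019) extended these two-way aggregated regressions to longer horizons and other predictors, and found that the fit rises and then falls with $H$. Valkanov (2003) had shown that conventional inference is unreliable in long-horizon regressions.

Realized variance has long memory (Andersen, Bollerslev, Diebold, and Ebens, 2001), while returns are nearly uncorrelated. The regression therefore appears to be unbalanced. One response is to remove the long memory from the predictor by fractional filtering, as in Andersen and Varneskov (2021). Another is to give the returns a long-memory component. Sizova (2013) did so and proved that the correlation in the two-way aggregated regression converges to $2^{2d}-1$, where $d$ is the common memory parameter. Hsieh, Hurvich, and Soulier (2022) derived the same limit in a pure-jump model of transaction prices, in which returns and realized variance both inherit their memory from the trading intensity. The limit vanishes at $d=0$, and both papers attribute long-horizon predictability to long memory.

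These results concern particular models. They leave open the converse question, which is the one needed to interpret the evidence. If some variable predicts returns at all long horizons, must returns have long memory, and how much?

Two strands of earlier work bear on this question. Mitchell, Robertson, and Wright (2019) used the univariate ARMA representation of a series to bound the one-step $R^2$ of the predictive models that could have generated it. Didier and Pipiras (2011) and Amblard, Coeurjolly, Lavancier, and Philippe (2013) described all covariances of multivariate fractional Brownian motion, and the former observed that its increments can be dependent when each component is a Brownian motion. Bibinger, Yu, and Zhang (2025) showed that unequal Hurst indices can improve forecasts in this model. For a jointly self-similar pair, the largest possible correlation between a future increment and a past increment can be read off from Propositions 5 and 9 of Amblard et al.\ (2013). It is the function $\bar\rho$ in (\ref{eq:rhobar}) below.

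Our paper makes three contributions. First, we prove that no stationary predictor does better than the self-similar ones. The predictor need not have a spectral density, a scaling limit or any mixing property. This gives a sharp ceiling $\rho^*(d)$ that depends only on the memory of returns, and a correlation above the ceiling can last only over a range of horizons of bounded ratio. Second, we show that the ceiling is sharp for realized variance itself, in a pure-jump model. In particular, uncorrelated returns can be predicted by their own realized variance with any limiting $R^2$ below $\rho^*(0)^2\approx21\%$, so the regression need not be balanced. Third, we prove the ceiling for the sample correlation, simultaneously for all sequences that could be used as the predictor.

The proof rests on a convexity property. The predictors whose correlation with future returns is at least a given level at every horizon form a convex cone, and in the scaling limit this cone is invariant under changes of the time unit. Averaging over time units then turns any predictor in the cone into a self-similar one. Finding an eigenvector in an invariant cone is the idea of Krein and Rutman (1948), and we select the scales by the method of P\'olya peaks (see Drasin and Shea, 1972).

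Section \ref{sec:model} describes the setting and the price model. Section \ref{sec:pred} states the population results and Section \ref{sec:inf} the sample results. Section \ref{sec:comp} compares them with the balanced models, and Section \ref{sec:conc} concludes. All proofs are in the Appendix.

\section{The Model}\label{sec:model}
We first describe the general setting of our upper bounds, and then the transaction-level model that shows they are sharp.

\subsection{Returns and Predictors}
Let $\{(r_t,x_t),t\in\Zset\}$ be a real, jointly weakly stationary pair of returns and predictor. Define
\[
R_{t,t+H}=\sum_{j=t+1}^{t+H}r_j\;,\qquad X_{t-H,t}=\sum_{j=t-H+1}^{t}x_j\;.
\]
When $x_t=r_t^2$, the sum $X_{t-H,t}$ is the realized variance $RV_{t-H,t}$. Let $v_r(H)$ and $v_x(H)$ be the variances of the two sums and $c_{rx}(H)$ their covariance. We study
\[
\rho(H)=\frac{c_{rx}(H)}{\sqrt{v_r(H)v_x(H)}}\;.
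\]
A correlation with zero denominator is set to zero. Negative correlations are covered by changing the sign of $x$.

We say that returns \emph{have memory parameter} $d\in[0,1/2)$ if
\begin{equation}\label{eq:rv}
v_r \text{ is regularly varying with index } 1+2d\;.
\end{equation}
The case $d=0$ includes all returns whose variance ratio $v_r(H)/(Hv_r(1))$ has a positive finite limit. We make no such assumption on the predictor. Every weakly stationary sequence with positive variance has a \emph{memory index}
\[
\ind(x)=\frac12\left(\limsup_{H\to\infty}\frac{\log v_x(H)}{\log H}-1\right)\in[-1/2,1/2]\;,
\]
which agrees with the memory parameter when the latter exists.

\subsection{Log Price Model}\label{sec:price}
Fix $d\in[0,1/2)$, $\delta\in(-1/2,1/2)$ and $\eta\in[0,1]$, and put $a=d+\delta$. Let $\{(U_t,Z_t)\}$ be the centered stationary Gaussian sequence whose spectral densities with respect to $\rmd\omega/2\pi$ on $(-\pi,\pi]$ are
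\begin{equation}\label{eq:spec}
f_{UU}=|\omega|^{-2d}\;,\qquad f_{ZZ}=|\omega|^{-2\delta}\;,\qquad
f_{UZ}=\eta|\omega|^{-a}\rme^{-i\pi(1-a)\,\mathrm{sign}(\omega)/2}\;,
\end{equation}
where $\cov(U_k,Z_0)=\int\rme^{ik\omega}f_{UZ}\,\rmd\omega/2\pi$. The sequence $Z$ drives trading activity, and $b_t=m+sU_t$, with $m,s>0$, drives the imbalance between buys and sells.

Fix $\lambda,\mu>0$. Given $(U,Z)$, buys and sells arrive as independent Poisson processes $N_1$ and $N_2$, with intensities on $(t-1,t]$ equal to
\[
\lambda\rme^{Z_t}+b_t^+/\mu\qquad\text{and}\qquad\lambda\rme^{Z_t}+b_t^-/\mu\;,
\]
where $b^\pm=\max(\pm b,0)$. The log price is
\begin{equation}\label{eq:price}
\log P(t)=\sum_{k=1}^{N_1(t)}(\mu+e_{1,k})+\sum_{k=1}^{N_2(t)}(-\mu+e_{2,k})\;.
\end{equation}
The shocks $e_{j,k}$ are i.i.d.\ and independent of everything else, with mean zero, variance $\sigma_e^2\ge0$ and finite fourth moment. This is the buy--sell form of the price in Hsieh, Hurvich, and Soulier (2022), with different intensities.

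\subsection{Return Series and Its Properties}
For $t\in\Zset$, the return $r_t$ is the sum of the price jumps in $(t-1,t]$. Put
\[
\beta=2\lambda(\mu^2+\sigma_e^2)\esp[\rme^{Z_0}]\;,\qquad
\sigma_\xi^2=\beta+(\mu^2+\sigma_e^2)\esp|b_0|/\mu\;.
\]

\begin{lemma}\label{lem:model}
In model (\ref{eq:price}), $v_r(H)=s^2v_U(H)+\sigma_\xi^2H$. The returns have memory parameter $d$, and they are uncorrelated if $d=0$. If $\delta>d$, then
\begin{equation}\label{eq:reduction}
\var\Big(RV_{-H,0}-\beta\sum_{t=-H+1}^0Z_t\Big)=o(H^{1+2\delta})\;,
\end{equation}
and the squared returns have memory parameter $\delta$.
\end{lemma}

\section{Return Predictability}\label{sec:pred}
At a single horizon $H$, the law of the returns places no restriction on $\rho(H)$, since $x_t=r_{t+H}$ gives $\rho(H)=1$. Restrictions appear when one predictor has to serve many horizons. For $d\in[0,1/2)$ and $\delta\in[-1/2,1/2]$, define
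\begin{equation}\label{eq:rhobar}
\bar\rho(d,\delta)=\frac{2\,(2^{d+\delta}-1)}{\Gamma(2+d+\delta)\sin\pi(d+\delta)}
\sqrt{\Gamma(2+2d)\Gamma(2+2\delta)\cos\pi d\,\cos\pi\delta}
\end{equation}
and
\[
\rho^*(d)=\max_{|\delta|\le1/2}\bar\rho(d,\delta)\;,\qquad
g(a)=\frac{2^a-1}{\sin(\pi a/2)}\quad(|a|\le1)\;.
\]
Removable singularities are filled in by continuity. Note that $\bar\rho(d,d)=g(2d)$ and $g(0)=2\log2/\pi$.

\begin{lemma}\label{lem:shape}
The function $g$ is at most $1/2$ on $[-1,0]$ and increases strictly on $[0,1]$ to $g(1)=1$. The function $\rho^*$ is strictly increasing, and $g(2d)<\rho^*(d)<1$. Every maximizer of $\bar\rho(d,\cdot)$ lies in $(d,1/2)$.
\end{lemma}

Our main result is the following.

\begin{theorem}\label{thm:main}
Suppose that returns have memory parameter $d$. Let $x$ be any predictor with positive variance that is jointly weakly stationary with them. Then
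\[
\liminf_{H\to\infty}\rho(H)\le\bar\rho\big(d,\ind(x)\big)\le\rho^*(d)\;.
\]
\end{theorem}

For short-memory returns the ceiling is
\[
\rho^*(0)=\max_{0<\delta<1/2}\frac{2(2^\delta-1)\sqrt{\Gamma(2+2\delta)\cos\pi\delta}}{\Gamma(2+\delta)\sin\pi\delta}\approx0.4603\;.
\]
Under (\ref{eq:rv}), a limiting correlation above this number forces $d>0$, and more generally a limit above $\rho^*(d_0)$ forces $d>d_0$. Table \ref{tab:values} gives further values. They are numerical evaluations of (\ref{eq:rhobar}), and no proof uses them.

\begin{table}[h]
\caption{The ceiling, the predictor memory that maximizes $\bar\rho(d,\cdot)$, and the limit in the balanced models.}\label{tab:values}
\centering
\begin{tabular}{|c|c|c|c|c|c|}\hline
$d$ & 0 & 0.1 & 0.2 & 0.3 & 0.4\\ \hline
$\rho^*(d)$ & 0.46 & 0.51 & 0.57 & 0.66 & 0.79\\
maximizing $\delta$ & 0.20 & 0.27 & 0.33 & 0.38 & 0.43\\
$2^{2d}-1$ & 0 & 0.15 & 0.32 & 0.52 & 0.74\\ \hline
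\end{tabular}
\end{table}

The next theorem shows that both inequalities in Theorem \ref{thm:main} are sharp, and that restricting the predictor to realized variance does not lower the ceiling.

\begin{theorem}\label{thm:sharp}
(i) For the pair $(r,x)=(U,Z)$ in (\ref{eq:spec}), $\rho(H)\to\eta\bar\rho(d,\delta)$.

(ii) In model (\ref{eq:price}) with $\delta>d$,
\[
\mathrm{corr}(R_{t,t+H},RV_{t-H,t})\to\eta\,\theta\,\bar\rho(d,\delta)\;,
\]
where $\theta=1$ if $d>0$ and $\theta=s(s^2+\sigma_\xi^2)^{-1/2}$ if $d=0$. For each $d$, every number in $[0,\rho^*(d))$ is such a limit.

(iii) In model (\ref{eq:price}) with $d=\delta=0$ and $\eta>0$, the returns are uncorrelated and the squared returns have summable autocovariances, yet $\mathrm{corr}(R_{t,t+H},RV_{t-H,t})$ has a positive limit.
\end{theorem}

\begin{remark}\rm
For $a=d+\delta>0$, (\ref{eq:spec}) gives
\[
\cov(U_k,Z_0)\sim\frac{\eta\,\Gamma(1-a)}{\pi}k^{a-1}\;,\qquad
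\frac{\cov(U_{-k},Z_0)}{\cov(U_k,Z_0)}\to-\cos\pi a
\]
as $k\to\infty$, provided $\eta>0$. So for $a<1/2$, high volatility tends to follow low returns and to precede high returns. The extremal model for $d=0$ combines a slowly decaying leverage effect with a slowly decaying risk premium.
\end{remark}

The ceiling has a version for a finite range of horizons, which is uniform over all processes.

\begin{theorem}\label{thm:finite}
For each $d\in[0,1/2)$ and $\rho_0>\rho^*(d)$ there is an integer $K=K(d,\rho_0)\ge2$ with the following property. Let $(r,x)$ be a jointly weakly stationary pair, and suppose that for some integer $H\ge1$ and some $\sigma>0$,
\begin{equation}\label{eq:flat}
\left|\frac{v_r(h)}{\sigma^2h^{1+2d}}-1\right|\le\frac1K\;,\qquad H\le h\le KH\;.
\end{equation}
Then $\rho(h)<\rho_0$ for some $h\in[H,KH]$. More precisely, if $M=\max_{H\le h\le KH}v_x(h)^{1/2}>0$, then for some $h\in[H,KH]$,
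\begin{equation}\label{eq:robust}
\frac{c_{rx}(h)}{v_r(h)^{1/2}}<\rho_0\,v_x(h)^{1/2}-\frac MK\;.
\end{equation}
\end{theorem}

Thus if variance ratios are flat, a correlation that climbs above a level $\rho_0>\rho^*(0)$ must come back below it within a bounded multiple of the horizon. For such returns a strong long-horizon relation is necessarily hump-shaped, whatever its economic source.

Finally, we drop (\ref{eq:rv}) and allow both variances to grow irregularly.

\begin{theorem}\label{thm:free}
Let $(r,x)$ be jointly weakly stationary with $\cov(r_0,r_k)\to0$. Suppose that $\liminf_H\rho(H)=\rho_0>1/2$, and let $a\in(0,1]$ solve $g(a)=\rho_0$. Then
\[
\ind(r)+\ind(x)\ge a\;.
\]
In particular, $\rho_0>g(1/2)=2-\sqrt2$ implies $\ind(r)>0$.
\end{theorem}

For $a<1$, equality holds for the pair (\ref{eq:spec}) with $d=\delta=a/2$ and $\eta=1$. The threshold $1/2$ cannot be lowered: if $y$ is white noise and $r_t=-x_t=y_t-y_{t-1}$, then $\rho(H)=1/2$ for all $H$ and both variances are bounded.

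\section{Statistical Inference on Return Predictability}\label{sec:inf}
In practice, predictors are selected after looking at the returns, and many of them are of doubtful stationarity. We therefore treat the predictor as an arbitrary vector $x\in\Rset^T$. Let $\hat\rho_{H,T}(x)$ be the sample correlation of the overlapping pairs $(R_{t,t+H},X_{t-H,t})$, $H\le t\le T-H$. If time is counted in months and $x_t$ is the monthly realized variance, this is the sample correlation studied by Hsieh, Hurvich, and Soulier (2022).

On the returns we need only a law of large numbers: whenever $h=h_T\to\infty$ and $h/T\to0$,
\begin{equation}\label{eq:lln}
\frac1{Tv_r(h)}\sum_{t=1}^T\big(R_{t,t+h}-h\esp[r_0]\big)^2\convprob1\;.
\end{equation}

\begin{theorem}\label{thm:sample}
Let $1\le H_1\le H_2\le T/2$ depend on $T$, with $H_2/H_1\to\infty$, and define
\[
\hat\rho^{\,*}_T=\sup_{x\in\Rset^T}\;\min_{H_1\le H\le H_2}\hat\rho_{H,T}(x)\;.
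\]
(i) If the returns are weakly stationary and satisfy (\ref{eq:rv}) and (\ref{eq:lln}), then $\mathbb P(\hat\rho^{\,*}_T>\rho_0)\to0$ for every $\rho_0>\rho^*(d)$.

(ii) If the returns are i.i.d.\ with positive variance and finite fourth moment, and $H_j=T^{\kappa_j}$ with $0<\kappa_1<\kappa_2<1$, then $\hat\rho^{\,*}_T\convprob\rho^*(0)$.
\end{theorem}

Consider the test that rejects $d=0$ when $\min_{H_1\le H\le H_2}\hat\rho_{H,T}(x)>\rho_0$. If $\rho_0>\rho^*(0)$, its false rejection probability tends to zero however $x$ was chosen. If $\rho_0<\rho^*(0)$ and the horizons follow a power law, an unrestricted search over predictors makes it reject with probability tending to one, even for i.i.d.\ returns.

\begin{remark}\rm
Condition (\ref{eq:lln}) holds for strictly stationary, finitely dependent returns with $d=0$. Indeed, the normalized summands are uniformly integrable by the central limit theorem, and independent at lags beyond $h+O(1)$, so truncation and Chebyshev's inequality apply. By the variance bound (\ref{eq:quad}), it also holds for Gaussian returns with spectral density $O(|\omega|^{-2d})$ and $v_r(h)\asymp h^{1+2d}$. It is preserved by adding a stationary component whose aggregated variance is $o(v_r(h))$.
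\end{remark}

\section{Comparison with Sizova (2013) and Hsieh, Hurvich, and Soulier (2022)}\label{sec:comp}
In both papers, aggregated returns and the aggregated predictor are asymptotically proportional to increments of a single fractional Brownian motion. Their limit can be written as
\[
2^{2d}-1=\sin(\pi d)\,\bar\rho(d,d)\;.
\]
It vanishes at $d=0$ only because of the factor $\sin\pi d$, which arises because the two series are in phase at low frequencies. Their results on the absence of predictability under short memory are thus properties of those models. In Theorem \ref{thm:sharp}(iii) neither series has long memory. Predictability there is carried by cross-covariances of order $1/k$, which cannot be seen in either correlogram.

Balance is also not the most favorable case. By Lemma \ref{lem:shape} and Theorem \ref{thm:main}, a predictor that reaches the ceiling must have strictly more memory than the returns.

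On the other hand, our results give the long-memory interpretation a basis that does not depend on a model. The limit $2^{2d}-1$ exceeds $\rho^*(0)$ when $d$ is above about $0.27$, which includes the value $0.35$ used in the simulations of Hsieh, Hurvich, and Soulier. No model with short-memory returns can reproduce such a limit, with any stationary predictor.

\section{Conclusion}\label{sec:conc}
Whether long-horizon predictability requires long memory in returns depends on its size. Among returns with a memory parameter $d\ge0$, every limiting correlation below $\rho^*(0)\approx0.46$ is compatible with uncorrelated returns, even when the predictor is realized variance, and every limit above it requires long memory. The function $\rho^*$ says exactly how much memory is required. The same ceiling limits what a search over predictors can produce in sample.

Three questions remain open. Our proof gives no numerical value for $K$ in Theorem \ref{thm:finite}, and over a short range of horizons correlations well above the ceiling are possible. Without (\ref{eq:rv}), we have only located the level that forces $\ind(r)>0$ between $1/2$ and $2-\sqrt2$. Finally, our results cover a fixed linear combination of predictors, but not a multiple regression whose coefficients change with the horizon.

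\appendix
\section*{Appendix}
\section{Proofs}
The letters $c$ and $C$ denote positive constants that may change from line to line. We use the uniform convergence theorem and Potter's bounds for regularly varying functions (Bingham, Goldie, and Teugels, 1987, Theorems 1.5.2 and 1.5.6).

Let $F$ be the spectral measure matrix of $(r,x)$ on $(-\pi,\pi]$, with $\cov(r_k,x_0)=\int\rme^{ik\omega}\rmd F_{rx}$. With $\Delta_h(\omega)=\sin^2(h\omega/2)/\sin^2(\omega/2)$,
\begin{equation}\label{eq:specrep}
v_r(h)=\int\Delta_h\,\rmd F_{rr}\;,\qquad v_x(h)=\int\Delta_h\,\rmd F_{xx}\;,\qquad
c_{rx}(h)=\int\rme^{ih\omega}\Delta_h\,\rmd F_{rx}\;.
\end{equation}
Define
\[
\bar\Delta_H=\frac1H\sum_{H<h\le2H}\Delta_h\;,\qquad
k_t(\omega)=\frac{2-2\cos t\omega}{\omega^2}\;,\qquad w(\omega)=\int_1^2k_t(\omega)\,\rmd t\;.
\]
Then $w\asymp1\wedge\omega^{-2}$. As $H\to\infty$, locally uniformly in $\omega$,
\[
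H^{-2}\Delta_{\lceil tH\rceil}(\omega/H)\to k_t(\omega)\;,\qquad H^{-2}\bar\Delta_H(\omega/H)\to w(\omega)\;.
\]

\begin{lemma}\label{lem:kernel}
For $|\omega|\le\pi$, all $h$ and all large $H$,
\[
\Delta_h\le\pi^2(h^2\wedge\omega^{-2})\;,\qquad \bar\Delta_H\ge c\,(H^2\wedge\omega^{-2})\;,\qquad
\Delta_h\le C(1+h/H)^2\bar\Delta_H\;.
\]
For $|a|<1$,
\begin{align*}
V(a)&:=\int_0^\infty k_1(\omega)\omega^{-a}\rmd\omega=\frac{\pi}{\Gamma(2+a)\cos(\pi a/2)}\;,\\
W(a)&:=\int_0^\infty\rme^{i\omega}k_1(\omega)\omega^{-a}\rmd\omega=g(a)V(a)\,\rme^{i\pi(1-a)/2}\;.
\end{align*}
Consequently, for $|\delta|<1/2$,
\begin{equation}\label{eq:rhoW}
\bar\rho(d,\delta)=\frac{|W(d+\delta)|}{\sqrt{V(2d)V(2\delta)}}\;.
\end{equation}
\end{lemma}

\begin{proof}
The first bound follows from $\Delta_h\le h^2$ and $|\sin(\omega/2)|\ge|\omega|/\pi$. If $H|\omega|\ge2\pi$, the average of $\cos h\omega$ over $H<h\le2H$ is at most $\pi/(H|\omega|)\le1/2$, so $\bar\Delta_H\ge\omega^{-2}$. If $H|\omega|\le2\pi$, use the convergence to $w>0$. The third bound follows from the first two.

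The value of $V$ is classical. For $W$, write $\rme^{i\omega}k_1(\omega)=-(\rme^{i\omega}-1)^2/\omega^2$ and rotate the contour to the positive imaginary axis:
\[
W(a)=\rme^{i\pi(1-a)/2}\int_0^\infty(1-\rme^{-y})^2y^{-2-a}\rmd y=\rme^{i\pi(1-a)/2}(2^{1+a}-2)\Gamma(-1-a)\;.
\]
Now use $\Gamma(-1-a)\Gamma(2+a)=\pi/\sin\pi a$, and continuity at $a=0$.
\end{proof}

\subsection*{Proof of Lemma \ref{lem:model}}
\begin{proof}
Substitute $\omega/H$ for $\omega$ in (\ref{eq:specrep}). Lemma \ref{lem:kernel} and dominated convergence give
\begin{equation}\label{eq:UZ}
\frac{v_U(H)}{H^{1+2d}}\to\frac{V(2d)}\pi\;,\qquad
\frac{v_Z(H)}{H^{1+2\delta}}\to\frac{V(2\delta)}\pi\;,\qquad
\frac{c_{UZ}(H)}{H^{1+a}}\to\frac{\eta|W(a)|}\pi\;.
\end{equation}
Given $(U,Z)$, the returns are independent compound Poisson variables with means $b_t$ and variances $(\mu^2+\sigma_e^2)(2\lambda\rme^{Z_t}+|b_t|/\mu)$. Hence
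\begin{equation}\label{eq:decomp}
r_t=b_t+\xi_t\;,\qquad r_t^2=\beta\,\frac{\rme^{Z_t}}{\esp[\rme^{Z_0}]}+G(U_t)+\zeta_t\;,
\end{equation}
where $G(U_t)=b_t^2+(\mu^2+\sigma_e^2)|b_t|/\mu$. The vectors $(\xi_t,\zeta_t)$ are square integrable, uncorrelated across $t$ and orthogonal to all square integrable functions of $(U,Z)$. Also $\var(\xi_t)=\sigma_\xi^2$. Since $U$ is i.i.d.\ when $d=0$, the claims on the returns follow.

Let $\delta>d$. From (\ref{eq:spec}), $\cov(Z_0,Z_k)=O(k^{2\delta-1})$, and $\cov(U_0,U_k)=O(k^{2d-1})$ if $d>0$. The autocorrelations of a function of Hermite rank $j$ of a Gaussian sequence are bounded by the $j$th powers of the absolute autocorrelations of that sequence. So the sum of $H$ consecutive values of $G(U_t)+\zeta_t$ has variance $O(H^{1+2d})$. The function $\rme^{Z_t}/\esp[\rme^{Z_0}]-1-Z_t$ has Hermite rank two, so its sum has variance $O(H\sum_{k\le H}k^{4\delta-2})=o(H^{1+2\delta})$. This proves (\ref{eq:reduction}), and the last claim follows from (\ref{eq:UZ}).
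\end{proof}

\subsection*{Proof of Lemma \ref{lem:shape}}
\begin{proof}
The function $(2^a-1)/a=\int_0^{\log2}\rme^{au}\rmd u$ is log-convex. So is $a/\sin(\pi a/2)$, by the product formula for the sine. Thus $g$ is convex. Since $g(-1)=1/2$ and $g(-1/2)=\sqrt2-1<g(0)<1/2$, we get $g\le1/2$ on $[-1,0]$, $g\le g(0)$ on $[-1/2,0]$, and $g'>0$ on $[0,1]$.

By (\ref{eq:rhoW}), $\bar\rho(d,\delta)=g(d+\delta)J(d,\delta)$ with $J=V(d+\delta)/\sqrt{V(2d)V(2\delta)}$. By H\"older's inequality $V$ is strictly log-convex. Hence $J\le1$, with equality when $\delta=d$, and for fixed $d+\delta$ the factor $J$ decreases strictly in $|\delta-d|$. For $\delta\le d$ this gives $\bar\rho(d,\delta)\le g(2d)$, while $\partial_\delta\bar\rho(d,\delta)=g'(2d)>0$ at $\delta=d$. Since $\bar\rho(d,1/2)=0$, all maximizers lie in $(d,1/2)$, and $g(2d)<\rho^*(d)<1$.

Let $d'>d$, let $\delta$ be a maximizer for $d$, and put $a=d+\delta$. If $2d'\le a$, then $\bar\rho(d',a-d')>\bar\rho(d,\delta)$. Otherwise $\bar\rho(d',d')=g(2d')>g(a)\ge\bar\rho(d,\delta)$.
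\end{proof}

The proofs of Theorems \ref{thm:main} and \ref{thm:finite} need three further lemmas. The first is a form of the P\'olya peak lemma.

\begin{lemma}\label{lem:peak}
Let $E\subset[0,\infty)$ be closed and unbounded, and let $f:E\to\Rset$ be continuous with $\delta=\limsup_{u\to\infty}f(u)/u$ finite. There are $u_n\in E$ with $u_n\to\infty$ and
\[
f(u)-f(u_n)\le\delta(u-u_n)+|u-u_n|/n\qquad\text{for all }u\in E\;.
\]
\end{lemma}

\begin{proof}
Subtracting $\delta u$, we may assume $\delta=0$. Fix $n$. There are arbitrarily large $y\in E$ with $f(y)\ge-y/(2n)$. The function $f(u)-|u-y|/n$ tends to $-\infty$, so it has a maximizer $u_n$, and its maximum is at least $-y/(2n)$. On $E\cap[0,n]$ it is at most $C_n-y/n$. Hence $u_n>n$ if $y$ is large. The stated bound follows from maximality and the triangle inequality.
\end{proof}

Next we define the limiting problem. Let $\mathcal H$ be the space of measurable $\phi:(0,\infty)\to\mathbb C$ with $\|\phi\|^2=\int_0^\infty|\phi|^2w\,\rmd\omega<\infty$, viewed as a real Hilbert space. For $t>0$ put
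\[
Q_t(\phi)=\Big(\int_0^\infty k_t|\phi|^2\rmd\omega\Big)^{1/2}\;,\qquad
A_t(\phi)=\frac{\mathrm{Re}\int_0^\infty\rme^{it\omega}k_t(\omega)\omega^{-d}\phi(\omega)\,\rmd\omega}{t^{1/2+d}\,V(2d)^{1/2}}\;.
\]
Then $|A_t(\phi)|\le Q_t(\phi)\le C(1+t)\|\phi\|$. For $\rho_0>0$ define
\[
\mathcal K(\rho_0)=\{\phi\in\mathcal H:\ A_t(\phi)\ge\rho_0Q_t(\phi)\text{ for all }t>0\}\;.
\]
Each $A_t$ is linear and each $Q_t$ is a seminorm. So $\mathcal K(\rho_0)$ is a closed convex cone, and hence weakly closed. The dilations $(S_u\phi)(\omega)=\phi(\rme^{-u}\omega)$, $u\in\Rset$, form a strongly continuous group with $\|S_u\|\le C\rme^{|u|/2}$. A change of variable gives
\begin{equation}\label{eq:scale}
Q_t(S_u\phi)=\rme^{-u/2}Q_{t\rme^u}(\phi)\;,\qquad A_t(S_u\phi)=\rme^{-u/2}A_{t\rme^u}(\phi)\;,
\end{equation}
so the dilations preserve the cone.

\begin{lemma}\label{lem:cone}
Let $\phi\in\mathcal K(\rho_0)$ be nonzero.

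(i) If $\|S_u\phi\|\le C\rme^{\delta u}$ for all $u\in\Rset$, then $|\delta|<1/2$ and $\rho_0\le\bar\rho(d,\delta)$.

(ii) In all cases, $\rho_0\le\rho^*(d)$.
\end{lemma}

\begin{proof}
Let $\Lambda=\int_1^2A_t\,\rmd t$, a bounded linear functional. For $\psi$ in the cone,
\[
\|\psi\|^2=\int_1^2Q_t(\psi)^2\rmd t\le C\|\psi\|\int_1^2Q_t(\psi)\,\rmd t\le\frac C{\rho_0}\|\psi\|\Lambda(\psi)\;.
\]
Hence
\begin{equation}\label{eq:coercive}
\Lambda(\psi)\ge c\|\psi\|\qquad\text{on }\mathcal K(\rho_0)\;.
\end{equation}

(i) For $\epsilon>0$ define the Bochner integral
\[
\phi_\epsilon=\frac1{D_\epsilon}\int_\Rset\rme^{-\delta u-\epsilon|u|}S_u\phi\,\rmd u\;,\qquad
D_\epsilon=\int_\Rset\rme^{-\delta u-\epsilon|u|}\|S_u\phi\|\,\rmd u\in(0,\infty)\;.
\]
Then $\phi_\epsilon\in\mathcal K(\rho_0)$ and $\|\phi_\epsilon\|\le1$. Applying (\ref{eq:coercive}) to each $S_u\phi$ gives $\Lambda(\phi_\epsilon)\ge c$. Shifting the variable of integration gives
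\[
\|S_y\phi_\epsilon-\rme^{\delta y}\phi_\epsilon\|\le\rme^{\delta y}(\rme^{\epsilon|y|}-1)\;,\qquad y\in\Rset\;.
\]
Let $\psi$ be a weak limit of $\phi_\epsilon$ along a sequence $\epsilon\to0$. It lies in the cone, it is nonzero because $\Lambda(\psi)\ge c$, and $S_y\psi=\rme^{\delta y}\psi$ for all $y$. So $\omega^\delta\psi(\omega)$ is invariant under all dilations, and $\psi(\omega)=z\omega^{-\delta}$ a.e.\ for some complex $z\ne0$. Membership in $\mathcal H$ forces $|\delta|<1/2$. By (\ref{eq:rhoW}),
\[
\rho_0\le\frac{A_1(\psi)}{Q_1(\psi)}=\frac{\mathrm{Re}\,[zW(d+\delta)]}{|z|\sqrt{V(2d)V(2\delta)}}\le\bar\rho(d,\delta)\;.
\]

(ii) Apply Lemma \ref{lem:peak} to $f(u)=\log\|S_u\phi\|$, which is continuous and satisfies $|f(u)|\le C+|u|/2$. A subsequence of $S_{u_n}\phi/\|S_{u_n}\phi\|$ converges weakly to some $\phi'$ in the cone, and $\phi'\ne0$ by (\ref{eq:coercive}). By weak lower semicontinuity, $\|S_u\phi'\|\le\rme^{\delta u}$ for all $u\in\Rset$. Now apply (i) to $\phi'$.
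\end{proof}

The last lemma produces an element of the cone from a sequence of predictors. The spectral mass of the predictors may escape to high frequencies or become singular. The regularity of the returns prevents this from happening to the cross-spectrum.

\begin{lemma}\label{lem:limit}
For each $n$, let $(r,x)$ be a jointly weakly stationary pair depending on $n$. Let $H_n\to\infty$ be integers, let $\sigma_n>0$, and suppose that $\tau_n^2=\int\bar\Delta_{H_n}\rmd F_{xx}>0$. Write $h=\lceil tH_n\rceil$. Assume that $v_r(h)/\sigma_n^2\to t^{1+2d}$ locally uniformly in $t>0$, and that for some $\rho_0>0$ and every $t>0$,
\begin{equation}\label{eq:hyp}
\liminf_{n\to\infty}\frac1{\tau_n}\left(\frac{c_{rx}(h)}{v_r(h)^{1/2}}-\rho_0v_x(h)^{1/2}\right)\ge0\;.
\end{equation}
Then there is a nonzero $\phi\in\mathcal K(\rho_0)$ such that $Q_t(\phi)^2\le\limsup_nv_x(h)/\tau_n^2$ for all $t>0$.
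\end{lemma}

\begin{proof}
Rescaling $r$ and $x$, we may assume $\sigma_n=\tau_n=1$. Let $\mu^n$ be the image of the matrix measure $\bar\Delta_{H_n}F$ under $\omega\mapsto H_n\omega$. Put $q_{n,t}(\omega)=(\Delta_h/\bar\Delta_{H_n})(\omega/H_n)$. By Lemma \ref{lem:kernel}, $q_{n,t}\le C(1+t)^2$, and $q_{n,t}\to k_t/w$ locally uniformly. By (\ref{eq:specrep}),
\[
v_r(h)=\int q_{n,t}\,\rmd\mu^n_{rr}\;,\quad v_x(h)=\int q_{n,t}\,\rmd\mu^n_{xx}\;,\quad
c_{rx}(h)=\int\rme^{ih\omega/H_n}q_{n,t}\,\rmd\mu^n_{rx}\;.
\]

The measure $\mu^n_{xx}$ has mass one, and $\mu^n_{rr}$ has bounded mass. Let $\epsilon>0$ and $J=\lceil\epsilon H_n\rceil$. On $|\omega|\ge1/J$ we have $\bar\Delta_{H_n}\le C\bar\Delta_J$, so
\[
\limsup_n\mu^n_{rr}(|\omega|\ge1/\epsilon)\le C\limsup_n\max_{J<j\le2J}v_r(j)\le C\epsilon^{1+2d}\;.
\]
Thus the $\mu^n_{rr}$ are tight. So are the total variations $|\mu^n_{rx}|$, because $|\mu^n_{rx}|(E)^2\le\mu^n_{rr}(E)\mu^n_{xx}(E)$. Pass to a subsequence along which $\mu^n$ converges vaguely, and write the limit as $w\nu$. The matrix measure $\nu$ is nonnegative definite, and $\nu(-E)=\overline{\nu(E)}$. For every $t>0$,
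\[
\int k_t\,\rmd\nu_{rr}=t^{1+2d}\;,\quad\int k_t\,\rmd\nu_{xx}\le\liminf_nv_x(h)\;,\quad
\int\rme^{it\omega}k_t\,\rmd\nu_{rx}=\lim_nc_{rx}(h)\;.
\]

By uniqueness in the L\'evy--Khintchine representation, the first relation implies $\nu_{rr}(\rmd\omega)=|\omega|^{-2d}\rmd\omega/(2V(2d))$. Hence $\nu_{rx}$ is absolutely continuous. Write its density on $(0,\infty)$ as $\omega^{-d}\phi(\omega)/(2V(2d)^{1/2})$. By nonnegative definiteness, $|\phi|^2/2$ is at most the density of the absolutely continuous part of $\nu_{xx}$. Therefore $\|\phi\|\le1$ and
\[
Q_t(\phi)^2\le\liminf_nv_x(h)\;,\qquad A_t(\phi)=\lim_n\frac{c_{rx}(h)}{v_r(h)^{1/2}}\;.
\]
By (\ref{eq:hyp}),
\[
A_t(\phi)\ge\rho_0\limsup_nv_x(h)^{1/2}\ge\rho_0Q_t(\phi)\;,
\]
so $\phi\in\mathcal K(\rho_0)$. If $\phi=0$, the same inequality gives $v_x(\lceil tH_n\rceil)\to0$ for every $t$, boundedly on $[1,2]$. This contradicts $\int_1^2v_x(\lceil tH_n\rceil)\,\rmd t=1$.
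\end{proof}

\subsection*{Proof of Theorem \ref{thm:main}}
\begin{proof}
Let $\delta=\ind(x)$. Since $\bar\rho\ge0$, it suffices to show that $0<\rho_0<\liminf\rho(H)$ implies $\rho_0\le\bar\rho(d,\delta)$.

Let $\tau(H)^2=\int\bar\Delta_H\rmd F_{xx}$, the average of $v_x$ over $(H,2H]$. By Lemma \ref{lem:kernel}, $\tau(H)>0$ and $v_x(H)\le C\tau(H)^2$ for large $H$. So $f(\log H)=\log(\tau(H)/\sqrt H)$ satisfies $\limsup f(u)/u=\delta$. Lemma \ref{lem:peak} gives $H_n\to\infty$ such that, for every $t>0$,
\[
\limsup_n\frac{v_x(\lceil tH_n\rceil)}{\tau(H_n)^2}\le C\limsup_n\frac{\tau(\lceil tH_n\rceil)^2}{\tau(H_n)^2}\le Ct^{1+2\delta}\;.
\]
Apply Lemma \ref{lem:limit} with $\sigma_n^2=v_r(H_n)$. We obtain a nonzero $\phi\in\mathcal K(\rho_0)$ with $Q_t(\phi)^2\le Ct^{1+2\delta}$ for all $t>0$. By (\ref{eq:scale}),
\[
\|S_u\phi\|^2=\rme^{-u}\int_1^2Q_{t\rme^u}(\phi)^2\,\rmd t\le C\rme^{2\delta u}\;,\qquad u\in\Rset\;.
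\]
Lemma \ref{lem:cone}(i) completes the proof.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:sharp}}
\begin{proof}
Part (i) follows from (\ref{eq:UZ}) and (\ref{eq:rhoW}).

(ii) By (\ref{eq:reduction}), replacing $RV_{-H,0}$ with $\beta\sum Z_t$ does not change the limit. The covariance of the latter with $R_{0,H}$ is $s\beta c_{UZ}(H)$, and $s^2v_U(H)/v_r(H)\to\theta^2$. So the limit is $\eta\theta\bar\rho(d,\delta)$. By Lemma \ref{lem:shape} we may take $\delta>d$ to maximize $\bar\rho(d,\cdot)$. If $\sigma_e\le\mu$ and $\mu\to0$, then $\sigma_\xi^2\to0$ and $\theta\to1$. Varying $\eta$ gives all of $[0,\rho^*(d))$.

(iii) Here $U$ and $Z$ are each i.i.d., and $\gamma(k)=\cov(U_k,Z_0)=\eta(1-(-1)^k)/(\pi k)$ for $k\ne0$. This function is odd. By (\ref{eq:decomp}) and the Hermite expansion, for a constant $C_1$ and all $k\ne0$,
\[
\cov(r_0^2,r_k^2)=C_1\big(\gamma(k)+\gamma(-k)\big)+O(\gamma(k)^2)=O(k^{-2})\;.
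\]
So $\var(RV_{-H,0})/H$ has a finite limit, which is at least $\var(\zeta_0)>0$. For $k\ge1$, $\cov(r_k,r_0^2)=s\beta\gamma(k)$. Thus $\cov(R_{0,H},RV_{-H,0})=s\beta c_{UZ}(H)\sim s\beta\eta\,g(0)H$, while $v_r(H)=(s^2+\sigma_\xi^2)H$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:finite}}
\begin{proof}
It suffices to prove (\ref{eq:robust}). If no $K$ works, then for each $n\ge2$ there is a counterexample with $K=n^2$. Put $H_n=nH$ and $\sigma_n^2=\sigma^2H_n^{1+2d}$, so that $[H,KH]=[H_n/n,nH_n]$. By (\ref{eq:flat}), the assumption on $v_r$ in Lemma \ref{lem:limit} holds. By Lemma \ref{lem:kernel}, $0<M\le Cn\tau_n$. So $M/K=o(\tau_n)$, and the failure of (\ref{eq:robust}) at every $h\in[H,KH]$ gives (\ref{eq:hyp}). Thus $\mathcal K(\rho_0)$ has a nonzero element, which contradicts Lemma \ref{lem:cone}(ii).
\end{proof}

\subsection*{Proof of Theorem \ref{thm:free}}
\begin{proof}
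Let $\nu=|F_{rx}|$, which is nonzero, and $M(h)=\int\Delta_h\rmd\nu\le\sqrt{v_r(h)v_x(h)}$. By Lemma \ref{lem:kernel}, the average of $M$ over $(H,2H]$ is at least $c\max(1,M(H))$ for large $H$. So $\alpha=\limsup\log M(h)/\log h-1$ lies in $[-1,1]$, and $\alpha\le\ind(r)+\ind(x)$. We show that $\alpha\ge a$.

Suppose that $\alpha<a$. Then $\nu(\{0\})=0$, and $g(\alpha)<\rho_0$ by Lemma \ref{lem:shape}. Choose $g(\alpha)<\rho_1<\rho_2<\rho_0$, and $H_0\ge2$ such that $c_{rx}(h)\ge\rho_2M(h)$ for $h\ge H_0$. All sums below run over $h\ge H_0$. Suppose that weights $p(h)\ge0$ with $\sum pM<\infty$ satisfy
\begin{equation}\label{eq:weights}
\Big|\sum p(h)\rme^{ih\omega}\Delta_h(\omega)\Big|\le\rho_1\sum p(h)\Delta_h(\omega)\;,\qquad0<|\omega|\le\omega_0\;.
\end{equation}
Summing $c_{rx}(h)\ge\rho_2M(h)$ against $p$ and using (\ref{eq:specrep}), we obtain
\begin{equation}\label{eq:contr}
(\rho_2-\rho_1)\sum p(h)M(h)\le\frac{\pi^2}{\omega_0^2}\,\nu(|\omega|>\omega_0)\sum p(h)\;.
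\end{equation}

\emph{Case $\alpha>-1$.} Take $p(h)=h^{-2-\alpha}\min(h^\epsilon,n^{2\epsilon}h^{-\epsilon})$ with $0<\epsilon\le\epsilon_0<1-|\alpha|$. Then $\sum pM<\infty$. For every $n$, the ratio $p(h)/p(h')$ lies between the two numbers $(h/h')^{-2-\alpha\pm\epsilon}$.

For $\omega>0$, multiply the two sums in (\ref{eq:weights}) by $\omega^3/p(\lceil1/\omega\rceil)$, and write them as integrals in $t$ with $h=\lceil t/\omega\rceil$. The integrands are dominated by $Ct^{-2-\alpha}(t^2\wedge1)\max(t^{\epsilon_0},t^{-\epsilon_0})$. So the integrals converge to $W(\alpha)$ and $V(\alpha)$ as $(\epsilon,\omega)\to0$, uniformly in $n$. Since $|W(\alpha)|/V(\alpha)=g(\alpha)<\rho_1$, we can fix $\epsilon$ and $\omega_0$ so that (\ref{eq:weights}) holds for all $n$.

As $n\to\infty$, the right side of (\ref{eq:contr}) stays bounded. The sum on the left increases to $\sum h^{-2-\alpha+\epsilon}M(h)$. This is infinite, because the block $(H,2H]$ contributes at least $cH^{-1-\alpha+\epsilon}M(H)$, which is unbounded. This is a contradiction.

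\emph{Case $\alpha=-1$.} Now $\rho_1>1/2$. Fix any $\omega_0\in(0,\pi)$ and take $p(h)=h^{-1-\epsilon}$ with $0<\epsilon<1$. For $0<|\omega|\le\omega_0$ put $J=\max(H_0,\lceil1/|\omega|\rceil)$. The sequence
\[
(\rme^{ih\omega}+\tfrac12)(2-2\cos h\omega)=2\rme^{ih\omega}-\rme^{2ih\omega}-\cos h\omega
\]
is $O(h^2\omega^2)$, and its partial sums are $O(1/|\omega|)$ with a constant depending on $\omega_0$. Use the first bound for $h<J$ and summation by parts for $h\ge J$. It follows that the sum of this sequence against $p$ is $O(J^{-\epsilon})$. In the same way,
\[
\sum p(h)(2-2\cos h\omega)\ge(2/\epsilon-C)J^{-\epsilon}\;.
\]
So the ratio of the two sums in (\ref{eq:weights}) is $-1/2+O(\epsilon)$, uniformly in $\omega$, and (\ref{eq:weights}) holds for small $\epsilon$.

As $\epsilon\to0$, we have $\epsilon\sum p\to1$ and $\epsilon\sum p\Delta_h(\omega)\to1/(2\sin^2(\omega/2))\ge1/2$ for $\omega\ne0$. Fatou's lemma and (\ref{eq:contr}) give
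\[
\tfrac12(\rho_2-\rho_1)\,\nu((-\pi,\pi])\le\pi^2\omega_0^{-2}\,\nu(|\omega|>\omega_0)\;.
\]
Letting $\omega_0\to\pi$ shows that $\nu$, and hence $F_{rr}$, has an atom at $\pi$. This is impossible when $\cov(r_0,r_k)\to0$.

The last claim of the theorem follows from $\ind(x)\le1/2$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:sample}}
We may assume $\esp[r_0]=0$. Write $R_h(t)=R_{t,t+h}$, $X_h(t)=X_{t-h,t}$ and $I_h=[h,T-h]$. In this proof, $\|\cdot\|_I$ is the $\ell^2$ norm over the integers $t\in I$, and norms and inner products without a subscript are over $\Zset$. Let $\bar R_h,\bar X_h$ be the means over $I_h$. Put $\tilde R_h=(R_h-\bar R_h)1_{I_h}$ and $\tilde X_h=(X_h-\bar X_h)1_{I_h}$. Expanding $j$ in base two gives
\begin{equation}\label{eq:binary}
\max_{j\le J}\|R_j\|_I\le\sum_{2^l\le J}\|R_{2^l}\|_{I+[0,J]}\;.
\end{equation}
By Potter's bounds, for an interval $I$ and large $J$, the right side has expectation at most $C\{(|I|+J)v_r(J)\}^{1/2}$.

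\begin{proof}[Proof of (i)]
Take $K=K(d,\rho_0)$ from Theorem \ref{thm:finite}. Put
\[
H=\lceil\sqrt{H_1H_2}\,\rceil\;,\qquad L=KH\;,\qquad B=\lceil\sqrt{LT}\,\rceil\;,\qquad\sigma_T^2=Tv_r(H)\;.
\]
Then $H\to\infty$, $L=o(B)$, $B=o(T)$, and $[H,L]\subset[H_1,H_2]$ for large $T$. All error terms below are uniform in $h\in[H,L]$ and in $x$. We replace the data by two finitely supported sequences to which Theorem \ref{thm:finite} applies.

\emph{Step 1: the returns.} Let $r'=r1_{[1,T]}$, and let $R'_h$ be its forward sums. We claim that
\begin{equation}\label{eq:step1}
\frac{\|R'_h\|^2}{\sigma_T^2}=\Big(\frac hH\Big)^{1+2d}+o_P(1)\;,\qquad
\|R'_h\|_{\Zset\setminus[3B,T-3B]}+\|R'_h-\tilde R_h\|=o_P(\sigma_T)\;.
\end{equation}
Apply (\ref{eq:lln}) on a finite grid in $[H,L]$ of mesh $J=\lceil\epsilon H\rceil$. Between grid points, $\|R_h\|_{[1,T]}$ changes by at most $\max_{j\le J}\|R_j\|_{[1,2T]}$, whose expectation is eventually at most $C\sqrt\epsilon\,\sigma_T$. Since $\epsilon$ is arbitrary, the first relation holds with $\|R_h\|_{[1,T]}$ in place of $\|R'_h\|$.

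By (\ref{eq:binary}) with $J=L$, the norm of $R_h$ over $[0,3B]\cup[T-3B,T]$ is $O_P(\sqrt{Bv_r(L)})=o_P(\sigma_T)$. Next, $R'_h=R_h$ on $[0,T-h]$. Its squared norm elsewhere is at most $\sum_{j\le L}(R_{0,j}^2+R_{T-j,T}^2)=O_P(Lv_r(L))=o_P(\sigma_T^2)$. Finally, $\sum_{t\in\Zset}R'_h(t)=hR_{0,T}$, and at most $3L$ nonzero terms lie outside $I_h$. Hence
\[
|\bar R_h|\le CT^{-1}\big(L|R_{0,T}|+\sqrt L\,\|R'_h\|\big)=o_P(\sigma_T/\sqrt T)\;,
\]
because $d<1/2$ implies $v_r(T)/T^2=o(v_r(H)/H^2)$. This proves (\ref{eq:step1}).

\emph{Step 2: the predictor.} This step is deterministic. Suppose that $\hat\rho_{h,T}(x)>\rho_0$ for all $h\in[H,L]$. Rescale $x$ and add a constant so that $\max_{H\le h\le L}\|\tilde X_h\|=1$ and $\bar X_H=0$. Sum the identity
\[
\sum_{j=0}^{H-1}X_h(t-j)=\sum_{j=0}^{h-1}X_H(t-j)
\]
over $2L\le t\le T-L$. For each $j$, we have $\sum_tX_h(t-j)=(T-3L+1)\bar X_h+O(\sqrt L)$, since $\tilde X_h$ sums to zero and at most $3L$ of its terms are omitted. The same holds with $H$ in place of $h$. It follows that $\bar X_h=O(\sqrt L/T)$, and so $\|X_h1_{I_h}-\tilde X_h\|=o(1)$.

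In particular, $\|X_h\|_{I_h}\le2$ for large $T$. For $j<H$ we have $X_j(t)=X_{H+j}(t)-X_H(t-j)$. Thus $\|X_j\|_{[2L,T-L]}\le4$ for all $j\le L$. By averaging, there are integers $p\in[B,2B]$ and $q\in[T-2B,T-B]$ with
\[
\sum_{j\le L}\big(X_j(p+j)^2+X_j(q)^2\big)\le32L/B\;.
\]
Let $x'=x1_{(p,q]}$, and let $X'_h$ be its backward sums. Then $X'_h=X_h$ on $[p+h,q]$, and its squared norm elsewhere is at most $32L/B$. Hence
\begin{equation}\label{eq:step2}
\|X'_h-\tilde X_h1_{[p+h,q]}\|=o(1)\;.
\end{equation}

\emph{Step 3: conclusion.} Since $[p+h,q]\supset[3B,T-3B]$, relations (\ref{eq:step1}) and (\ref{eq:step2}) give $\langle R'_h,X'_h\rangle=\langle\tilde R_h,\tilde X_h\rangle+o_P(\sigma_T)$. Therefore
\begin{equation}\label{eq:step3}
\frac{\langle R'_h,X'_h\rangle}{\|R'_h\|}\ge\rho_0\|\tilde X_h\|-o_P(1)\ge\rho_0\|X'_h\|-o_P(1)\;,\qquad H\le h\le L\;.
\end{equation}
The first inequality and Cauchy--Schwarz also give $\max_h\|X'_h\|\ge\rho_0-o_P(1)$.

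Now regard $r'$ and $x'$ as fixed coefficients, and let $\{\varepsilon_j\}$ be a white noise with unit variance. The pair $(\sum_jr'_{t+j}\varepsilon_j,\sum_jx'_{t+j}\varepsilon_j)$ is jointly weakly stationary. Its aggregated variances are $\|R'_h\|^2$ and $\|X'_h\|^2$, and its aggregated covariance is $\langle R'_h,X'_h\rangle$. On an event that does not depend on $x$ and has probability tending to one, it satisfies (\ref{eq:flat}), it has $M\ge\rho_0/2$, and the error in (\ref{eq:step3}) is below $\rho_0/(2K)$. This contradicts (\ref{eq:robust}), so on this event no such $x$ exists.
\end{proof}

\begin{proof}[Proof of (ii)]
Assume $\var(r_0)=1$, and let $\delta\in(0,1/2)$ maximize $\bar\rho(0,\cdot)$. Let $x$ be the two-sided linear filter of $r$ for which $(r,x)$ has the spectral densities (\ref{eq:spec}) with $d=0$ and $\eta=1$. Then $\rho(h)\to\rho^*(0)$ by (\ref{eq:UZ}). In view of (i), it suffices to show that $\hat\rho_{h,T}(x)\to\rho^*(0)$ in probability, uniformly in $h\in[H_1,H_2]$.

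Let $I$ be an interval with $T/2\le|I|\le4T$. Let each of $Y,Y'$ be the restriction to $I$ of $R_h$ or of $X_h$, and let $\Sigma,\Sigma'$ be their covariance matrices. A trigonometric polynomial $P$ of degree at most $4T$ satisfies $\int|P|^2|\omega|^{-2\delta}\le CT^{2\delta}\int|P|^2$, as one sees by splitting the integral at $|\omega|=1/T$. So for $X_h$ we have $\|\Sigma\|_{\rm op}\le Ch^2T^{2\delta}$, while $\mathrm{tr}\,\Sigma\asymp Th^{1+2\delta}$. The same holds for $R_h$ with $\delta$ replaced by zero.

The variance of a quadratic form in centered i.i.d.\ variables with finite fourth moment is at most a constant times its squared Hilbert--Schmidt norm. For $\langle Y,Y'\rangle$ this squared norm is $\mathrm{tr}(\Sigma\Sigma')\le\|\Sigma\|_{\rm op}\mathrm{tr}\,\Sigma'$. Writing $\bar Y$ for the mean of $Y$ over $I$, we obtain
\begin{equation}\label{eq:quad}
\frac{\var\langle Y,Y'\rangle}{\mathrm{tr}\,\Sigma\;\mathrm{tr}\,\Sigma'}+\frac{|I|\,\esp[\bar Y^2]}{\mathrm{tr}\,\Sigma}
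\le C\,\frac{\|\Sigma\|_{\rm op}}{\mathrm{tr}\,\Sigma}\le C(h/T)^{1-2\delta}\;.
\end{equation}

Fix $\epsilon>0$. Consider the $O(\log T)$ horizons of the form $2^l$ or $\lceil(1+\epsilon)^j\rceil$ that are at most $H_2$, and the intervals $[H_2,T-H_2]$, $[1,T]$ and $[-T,2T]$. The bound in (\ref{eq:quad}) is at most a negative power of $T$. By Chebyshev's inequality and a union bound, all the corresponding standardized sample means, variances and covariances are simultaneously within $o_P(1)$ of their population values. Each $I_h$ lies between the first two intervals, whose lengths are asymptotically equal. So at these horizons the same holds over every $I_h$, $h\le H_2$.

Let $h\in[H_1,H_2]$, and let $h'\le h$ be the nearest horizon of the form $\lceil(1+\epsilon)^j\rceil$. By (\ref{eq:binary}), its analogue for $X$, and the estimates at the horizons $2^l$, with probability tending to one,
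\[
\|R_h-R_{h'}\|_{[1,T]}\le C\sqrt{\epsilon Tv_r(h')}\;,\qquad\|X_h-X_{h'}\|_{[1,T]}\le C\sqrt{\epsilon Tv_x(h')}
\]
for all such $h$. Hence $|\hat\rho_{h,T}(x)-\rho(h')|\le C\sqrt\epsilon+o_P(1)$ uniformly in $h$. Since $h'\to\infty$ and $\epsilon$ is arbitrary, the proof is complete.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Amblard, P.-O., Coeurjolly, J.-F., Lavancier, F., and Philippe, A. (2013). Basic properties of the multivariate fractional Brownian motion. \emph{S\'eminaires et Congr\`es} 28. arXiv:1007.0828.
\item Andersen, T. G., Bollerslev, T., Diebold, F. X., and Ebens, H. (2001). The distribution of realized stock return volatility. \emph{Journal of Financial Economics} 61.
\item Andersen, T. G., and Varneskov, R. T. (2021). Consistent inference for predictive regressions in persistent economic systems. \emph{Journal of Econometrics} 224.
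\item Bandi, F. M., and Perron, B. (2008). Long-run risk-return trade-offs. \emph{Journal of Econometrics} 143.
\item Bandi, F. M., Perron, B., Tamoni, A., and Tebaldi, C. (2019). The scale of predictability. \emph{Journal of Econometrics} 208.
\item Bibinger, M., Yu, J., and Zhang, C. (2025). Modeling and forecasting realized volatility with multivariate fractional Brownian motion. arXiv:2504.15985.
\item Bingham, N. H., Goldie, C. M., and Teugels, J. L. (1987). \emph{Regular Variation}. Cambridge University Press.
\item Didier, G., and Pipiras, V. (2011). Integral representations and properties of operator fractional Brownian motions. \emph{Bernoulli} 17.
\item Drasin, D., and Shea, D. F. (1972). P\'olya peaks and the oscillation of positive functions. \emph{Proceedings of the American Mathematical Society} 34.
\item Hsieh, M.-C., Hurvich, C., and Soulier, P. (2022). Long-horizon return predictability from realized volatility in pure-jump point processes. arXiv:2202.00793.
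\item Krein, M. G., and Rutman, M. A. (1948). Linear operators leaving invariant a cone in a Banach space. \emph{Uspekhi Matematicheskikh Nauk} 3.
\item Mitchell, J., Robertson, D., and Wright, S. (2019). $R^2$ bounds for predictive models: what univariate properties tell us about multivariate predictability. \emph{Journal of Business and Economic Statistics} 37.
\item Sizova, N. (2013). Long-horizon return regressions with historical volatility and other long-memory variables. \emph{Journal of Business and Economic Statistics} 31.
\item Valkanov, R. (2003). Long-horizon regressions: theoretical results and applications. \emph{Journal of Financial Economics} 68.
\end{list}
\end{document}
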